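# Open-Loop Replay Matches Adaptive Touch Localization up to a Logarithmic Factor under Pose Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-optimal methods for touch localization plan each motion from the current belief, and their guarantees assume that contact leaves the object in place. We show that symmetry lets a robot dispense with both online planning and this assumption. Suppose that the available motions are closed under the group of poses, the true pose is one of $n$ hypotheses, contact moves the object in a known deterministic way, and sensor noise is conditionally independent. Record runs of any adaptive policy, discard the observations, and store the motions in the frame of the object. Online, repeatedly sample a pose and replay one recording, open loop, in the frame of that pose.

If the policy fails with probability $L$ under the uniform prior on a compact group, then $R$ replays fail at most $(\sqrt{RL}+O(\sqrt{\log n}))^2$ times in expectation. Each replay has the expected cost of the policy. Noncompact groups cost a volume ratio, provided that the hypotheses keep a bounded spread and the policy is accurate on a wider region. For static objects and a finite action set, a linear program finds near-optimal scripts in polynomial time. For static objects and a finite group, any maximum likelihood pose can replace the sample, with polylogarithmic overhead and a constant factor in tolerance. The logarithm is necessary for sampled frames, and the overhead can become polynomial if contact moves the object at random.

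## I. Introduction

A robot that is unsure where an object is can find out by touching it. Javdani et al. [1] choose guarded moves greedily, using an adaptive submodular objective that removes probability mass from pose hypotheses. Their guarantee requires an object that does not move when touched. Their method also searches a library of actions before every touch, which took between 8 and 47 seconds in their simulations, depending on the metric.

They contrast this with a cheaper practice, in which an engineer writes a sequence of motions for each object. Such a sequence can be executed relative to the current pose estimate, as with the world-relative trajectories of Hsiao et al. [2]. Feedback then decides only *where* the sequence is run. How much is lost by using feedback for nothing else?

With no feedback at all, the loss can be exponential [3]. A half disk at one of $n$ rotations is localized by binary search with $\lceil\log_2 n\rceil$ probes. But $m$ probes fixed in the world distinguish at most $2m$ rotations. One might expect re-centering to help only for shapes this simple, since a good policy for a complicated shape can branch in a different way after every contact.

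We show that re-centering suffices for every shape, up to a logarithmic factor. We assume that the action set is closed under the pose group and that the true pose is one of $n$ hypotheses. The statements below are for a competing policy with small constant error under the uniform prior on a compact group. Section III extends the upper bounds for sampled poses to bounded regions of noncompact groups.

1. **Replay is near-optimal, even if the object moves** (Theorem 1). For known deterministic contact mechanics and any conditionally independent noise, $O(\log n)$ expected open-loop replays achieve constant error. This covers localization, grasping and any other task that respects the symmetry.
2. **For static objects, the scripts can be computed** (Theorem 2). Error $\delta$, at twice the tolerance, takes $O(\log(n/\delta))$ replays. For a finite action set, one offline linear program gives scripts whose cost is within a constant factor of the optimal adaptive cost.
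3. **The most likely pose also works** (Theorem 3). For static objects and a finite group, scripts can be run from any maximum likelihood pose. The overhead is $O(\log^2 n\,\log(n/\delta))$, at four times the tolerance.
4. **The first result is sharp** (Theorem 4). Any scheme that re-centers on posterior samples needs overhead $\Omega(\log n)$ on some static instance. It needs $\Omega(n^{1/8})$ on some instance with random mechanics.

The idea is easiest to see without noise. Run an adaptive policy on the true pose $y$ and on two candidates $x$ and $z$. The three runs use the same actions until their observations first disagree. At that action, $y$ disagrees with $x$ or with $z$. So either the recording made for $x$ eliminates $z$, or the recording made for $z$ eliminates $x$. A sampled candidate's recording therefore either works or is likely to remove much of the belief. Symmetry allows the same recordings to serve every candidate.

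For movable objects, this is a theorem about the form of good policies. It converts any policy into scripts, and does not claim that a good policy is easy to find.

## II. Related Work

Adaptive submodularity [4] underlies the guarantee in [1]. For a static hypothesis and noiseless tests, $O(\log n)$ approximations to the optimal decision tree are known [5], with recent simplifications in [6], [7]. Guarantees for noisy tests in [8], [9] depend on how well the noise separates outcomes. All of these methods choose tests by examining the current belief. They do not need symmetry, but they do not allow a test to change the hypothesis. We obtain a logarithmic overhead with no online search and no separation parameter.

Hsiao et al. [2] express trajectories relative to the most likely pose and choose among them by online search. Koval et al. [10] handle pushing by combining an offline post-contact policy with an online pre-contact search. Johns [11] replays a demonstration from a visually estimated pose. Katter et al. [12] compare fixed and adaptive homing sequences that are planned for a given set of hypotheses. We know of no previous bound on the loss from replay against the best adaptive policy. Open-loop sensing is exactly optimal in linear Gaussian models [13], but contact is far from linear.

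Chernoff [14] draws experiments from a table indexed by the most likely hypothesis. His rule is optimal as the error tends to zero. Our linear program also produces a table, reduced to one row by symmetry, and its guarantee holds at fixed error. Kandasamy et al. [15] choose experiments myopically for a posterior sample, and compete with the optimal policy under adaptive submodularity and further conditions.

Several proof ideas come from elsewhere. Executing a random path of an adaptive policy is the standard way to bound adaptivity gaps in stochastic probing [16]. The pairwise elimination argument resembles that of Angluin and Dohrn [17]. Lemma 2 is a version for several poses of Jayram's subadditivity of Hellinger distance [18]. Square-root likelihoods are a standard device [19], and the counting in Theorem 3 follows the pattern of eluder arguments [20].

## III. Problem Formulation

Poses form a group $G$, such as $SE(3)$ or the $(x,y,z,\theta)$ group of [1]. Executing an action $a\in\mathbb A$ at pose $\phi$ costs $c(a)>0$, returns an observation with density $P(o\mid\phi,a)$, and leaves the object at pose $T(\phi,a)$. The object is *static* if $T(\phi,a)=\phi$. Observations are independent given the poses and actions. All maps are measurable, and $P$ and $T$ are known.

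### A. Symmetry

We assume that $G$ acts on $\mathbb A$, and that moving the object and the hand together changes nothing:

$$P(\cdot\mid g\phi,ga)=P(\cdot\mid\phi,a),\qquad T(g\phi,ga)=gT(\phi,a),\qquad c(ga)=c(a).$$

This holds for contact times and for forces measured in the hand frame, as long as reachability does not restrict the motions. Pose error is measured by a left-invariant pseudometric $\rho$, such as the largest displacement of a point of the object.

### B. Scripts and Demonstrations

A *script* $\sigma=(a_1,\dots,a_\ell;\psi)$ is a list of actions followed by a pose estimate. Its cost is $\sum_t c(a_t)$, and $g\sigma=(ga_1,\dots,ga_\ell;g\psi)$.

A *task* specifies whether $\sigma$ succeeds on a starting pose $\phi$. We require that $\sigma$ succeeds on $\phi$ exactly when $g\sigma$ succeeds on $g\phi$. In *localization with tolerance $\varepsilon$*, success means that $\psi$ is within $\varepsilon$ of the final pose. In grasping, it means that the last action captures the object.

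Our competitor $\pi$ is any randomized adaptive policy that halts almost surely at every pose. Each run of $\pi$ produces a script. Let $k$ be its expected cost and $L$ its failure probability when the starting pose is drawn from a prior $p$.

A *demonstration* is obtained by drawing $u\sim p$, simulating $\pi$ on $u$ to get a script $\sigma'$, and storing $u^{-1}\sigma'$. It contains no observations, and its expected cost is $k$.

### C. Spread Priors

We say that $p$ is *$\kappa$-spread over* $W\subseteq G$ if there is a random $g\in G$ such that

$$\operatorname{Law}(g\phi)\le\kappa\,p\qquad\text{for every }\phi\in W.$$

The uniform prior on a compact group is $1$-spread over the whole group.

If $G$ is unimodular and $p$ is uniform on $VW$, drawing $g$ uniformly from $V$ gives $\kappa=|VW|/|V|$. For example, let $W\subset SE(3)$ contain all poses within distance $r$ of a sensed position. The uniform prior on poses within distance $2r$ is $8$-spread over $W$. In this case we compete with policies that handle a region twice as wide as ours.

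## IV. Application to Touch Localization

### A. Assumptions for Replay

As in [1], the robot maintains a set $\Phi$ of $n\ge2$ hypotheses, and we assume that it contains the true initial pose. Each hypothesis is propagated through $T$, and we identify it with its current pose. When $G$ is finite, $p$ is uniform and $\Phi=G$, the robot and the competitor face exactly the same problem.

Throughout this section, $p$ is $\kappa$-spread over $W$. We also assume:

**Coverage.** At the start of each attempt, the hypotheses with positive likelihood lie in a common translate $g'W$.

Coverage is automatic if $W=G$, or if the object is static and $\Phi\subseteq W$. Otherwise it allows the object to be pushed anywhere, provided that the hypotheses do not spread beyond the size of $W$.

### B. Replay

Offline, draw independent demonstrations $\sigma_1,\sigma_2,\dots$ Give each hypothesis $x$ a weight $w(x)$ equal to the square root of its likelihood so far. Attempt $r$ has three steps:

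1. Draw an *anchor* $x\in\Phi$ with probability proportional to $w(x)$.
2. Execute $x\sigma_r$ open loop.
3. Update the poses and weights.

For Gaussian noise on contact times, these are the Weighted Hypothesis Pruning weights of [1] with the variance doubled. No candidate action is ever evaluated online.

**Theorem 1.** *Consider any task, any deterministic mechanics and any policy $\pi$ as above, and assume coverage.*

*(a) If $\kappa=1$, then for every true hypothesis the expected number of failures in $R$ attempts is at most*

$$\left(\sqrt{RL}+\sqrt{90\ln n}\right)^2 .$$

*Each attempt has expected cost $k$.*

*(b) Let $\theta\in(0,1)$ and $\kappa L\le\theta/4$, and let the true hypothesis have any prior on $\Phi$. Stop when the Bayesian posterior probability that the latest attempt failed is at most $\theta$. This rule fails with probability at most $\theta$, and its expected cost is at most*

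$$2\kappa\left(1+\frac{180\ln n}{\theta}\right)k .$$

*Proof.* We show that a replay can fail more often than $\pi$ only to the extent that it removes weight from false hypotheses. The total amount of such progress is at most $\ln n$. See Section VII-C. ∎

By part (a), stopping at a uniformly random attempt among $R$ gives failure probability at most $(\sqrt L+\sqrt{90\ln n/R})^2$. If $\pi$ never fails, the expected number of failed attempts is at most $90\ln n$, however long the robot continues. If success can be sensed, part (b) with $\theta=1/2$ never stops on a failure.

### C. Static Objects

For a static object we can drive the error down exponentially, and we no longer need a demonstrator. Let

$$h(a;y,z)=1-\int\sqrt{P(o\mid y,a)\,P(o\mid z,a)}\,do .$$

For a finite list $\mathbb A_0\subseteq\mathbb A$, consider the linear program that minimizes $\sum_{a\in\mathbb A_0}\lambda(a)c(a)$ over $\lambda\ge0$, subject to

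$$\sum_{a\in\mathbb A_0}\lambda(a)\big[h(xa;y,z)+h(xa;y,z')+h(z'a;y,x)\big]\ge1 \tag{1}$$

for all $x,y,z,z'\in\Phi$ with $\rho(y,z)>2\varepsilon$. It has at most $n^4$ constraints. A *Poisson script* for $\lambda$ contains each action $a$ an independent $\operatorname{Poisson}(\lambda(a))$ number of times.

**Theorem 2.** *Let the object be static, let $\Phi\subseteq W$, and let $\pi$ localize with tolerance $\varepsilon$ and $\kappa L\le1/10$. Let $0<\delta\le1/2$. For every true hypothesis, each of the following procedures ends with the heaviest hypothesis within $2\varepsilon$ of the truth, with probability at least $1-\delta$:*

*(a) replaying $\lceil300\kappa\ln(n/\delta)\rceil$ demonstrations;*

*(b) replaying $\lceil6\ln(n/\delta)\rceil$ independent Poisson scripts for any feasible $\lambda$.*

*If $\mathbb A_0$ contains every action that occurs in demonstrations, the program has value at most $100\kappa k$. In particular, for finite $\mathbb A$, a program of polynomial size yields total expected cost $O(\kappa k\log(n/\delta))$ against every such $\pi$.*

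*Proof.* We show that a weighted geometric mean of the total weight and the weight of distant hypotheses contracts in every attempt. See Section VII-C. ∎

In Theorems 1 and 2 the scripts are drawn before anything is observed. For a given prior on $\Phi$, Markov's inequality therefore gives one fixed list of scripts that meets the cost and failure bounds within a factor of three.

Theorem 2 extends to continuous poses when the sensor is not infinitely precise. Suppose that the total variation distance between $P(\cdot\mid\phi,a)$ and $P(\cdot\mid\phi',a)$ is at most $\rho(\phi,\phi')/\eta$, and take $\Phi$ to be a $\xi$-net of $W$. Couple the run at the true pose with the run at its nearest net point, one action at a time. If the scripts contain $N_a$ actions in expectation, the output is within $2\varepsilon+\xi$ except with probability $\delta+N_a\xi/\eta$. For a bounded region of dimension $d$, the price of a fine net is only $\ln n=O(d\log(1/\xi))$.

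### D. Replay from the Most Likely Pose

World-relative trajectories are anchored at the most likely pose. The argument in the introduction does not cover this choice, because it needs the anchor to be typical of the belief. We can still give a guarantee.

Say that $\pi$ uses *$B$ batches* if its actions fall into at most $B$ consecutive groups, each chosen before any observation from that group is seen.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that $\pi$ uses $B$ batches. Anchor each demonstration at any hypothesis of maximum likelihood. Ties may be broken by an adversary who does not see the coming demonstration. After $\lceil12000\,\kappa B\ln(n/\delta)\rceil$ attempts, with probability at least $1-\delta$, every hypothesis of maximum likelihood is within $2\varepsilon$ of the truth.*

*Consequently, let $G=\Phi$ be finite and $p$ uniform. For every policy with $L\le1/10$, with no restriction on batches, there is a distribution of scripts that achieves tolerance $4\varepsilon$ and error $\delta$ from such anchors, at expected cost*

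$$O\big(k\log^2n\,\log(n/\delta)\big).$$

*Proof.* The first claim is proved in Section VII-C. For the second, Theorem 2(a) with $\delta=1/10$ gives a policy with tolerance $2\varepsilon$, cost $O(k\log n)$ and $O(\log n)$ batches. Apply the first claim to that policy. ∎

## V. Limits of Replay

Our lower bounds apply to a larger class than replay. In each round, a *re-centering scheme* chooses a script by any rule that depends on the past. It then draws a fresh anchor from the posterior over the current pose, and executes the whole script in that frame. After any round it may halt and name any pose. With a uniform prior, a static object and noiseless observations, replay is such a scheme.

**Theorem 4.** *For all large $n$, there are symmetric instances with $G=\mathbb Z_n$, a uniform prior and noiseless observations that have the following properties.*

*(a) The object is static, and an adaptive policy always identifies its pose at cost at most $5$. Every re-centering scheme that is correct with probability $1/2$ has expected cost at least $(\log_2 n)/25$.*

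*(b) Contact moves the object at random, and an adaptive policy always identifies its final pose with two unit-cost actions. Every re-centering scheme that is correct with probability $1/2$ has expected cost $\Omega(n^{1/8})$.*

*Proof.* Both instances reveal the pose to a policy that reads a short key and then uses that key in the same frame. Re-centering changes the frame and makes the key useless. See Section VII-D. ∎

Instance (a) can be built as a disk of unknown rotation, probed from above at different speeds. Each type of action has its own circular track, whose height encodes the outcome.

Table I collects the results for finite groups, uniform priors and constant error. The lower bound in the third row follows from Theorem 4(a), because uniformly random tie-breaking gives a posterior sample there.

| Frame of the scripts | Object | Worst-case overhead |
|---|---|---|
| Fixed in the world | Static | $\Omega(n/\log n)$ |
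| Sampled pose | Static or deterministically pushed | $\Theta(\log n)$ |
| Any most likely pose | Static | $\Omega(\log n)$, and $O(\log^3n)$ at tolerance $4\varepsilon$ |
| Sampled pose | Randomly displaced | $\Omega(n^{1/8})$ |

*Table I. Cost of scripts relative to the best adaptive policy.*

## VI. Conclusion and Future Work

Under pose symmetry, the decisions of an adaptive touch policy can be replaced by open-loop scripts and a pose filter, at a logarithmic cost. This holds for every shape and every conditionally independent noise model, and it survives deterministic pushing. It gives a theoretical basis for motions that are designed once per object and executed relative to an estimate.

The constants are not optimized, and we have not run experiments. The exact overhead for maximum likelihood anchors remains open. It would also be useful to know which physical models of friction avoid the obstruction in Theorem 4(b), and when scripts for movable objects can be found efficiently.

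## VII. Appendix

We first construct a policy whose runs, at every pose in $W$, are dominated by replays of the same demonstrations. We then compare the runs of that policy at several poses. The upper bounds follow from these two lemmas, and the lower bounds come last.

### A. Constructing the Shifted Policy

**Lemma 1.** *For every translate $g'W$ there is a policy $\tilde\pi$ with the following properties at every $\phi\in g'W$:*

*(i) It fails with probability at most $\kappa L$.*

*(ii) The law of its script is at most $\kappa$ times the law of $\phi\sigma$, where $\sigma$ is a demonstration.*

*It halts almost surely and uses no more batches than $\pi$.*

*Proof.* Replacing the random element $g$ by $gg'^{-1}$ shows that $p$ is $\kappa$-spread over $g'W$. Let $g$ witness this. The policy $\tilde\pi$ draws $g$ and simulates $\pi$. It executes $g^{-1}a$ whenever $\pi$ requests $a$, and outputs $g^{-1}\psi$ when $\pi$ outputs $\psi$.

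By symmetry and induction on the actions, $\pi$ sees a run starting at $u=g\phi$. If $\sigma'$ is the script of that run, then $\tilde\pi$ produces

$$g^{-1}\sigma'=\phi\,(u^{-1}\sigma').$$

This succeeds on $\phi$ exactly when $\sigma'$ succeeds on $u$. Both claims follow from $\operatorname{Law}(u)\le\kappa p$. ∎

### B. Separation along Common Histories

Fix a reference pose $y$. For a sequence of actions, let $x_t$ and $y_t$ be the poses reached from $x$ and $y$ just before action $a_t$. Define

$$h_t(x)=1-\int\sqrt{P(o\mid x_t,a_t)P(o\mid y_t,a_t)}\,do,\qquad A_t(x)=\prod_{s\le t}\big(1-h_s(x)\big).$$

Since $T$ is deterministic, these quantities depend only on the actions and the starting poses. The *separation* achieved by a script $\tau$ of length $\ell$ is

$$\Delta(\tau;y,x)=1-A_\ell(x)=\sum_{t\le\ell}A_{t-1}(x)\,h_t(x).$$

A *history* $H$ consists of the random seed of $\tilde\pi$ and its observations so far. Let $q_x(H)$ be its density under starting pose $x$, and let $Q_x$ be the law of the complete history. Write

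$$d(x,x')^2=\int\big(\sqrt{q_x}-\sqrt{q_{x'}}\big)^2,$$

where the integral is over complete histories.

**Lemma 2.** *Let $x^0=y,x^1,\dots,x^m$ be poses, not necessarily distinct. For $1\le i\le m$ set*

$$C_i=\sum_{t\ge1}\int\min_j q_{x^j}(H)\;A_{t-1}(x^i)\,h_t(x^i)\,dH,$$

*where the $t$-th integral is over unfinished histories with $t-1$ observations. Then, for all $j$ and $j'$,*

$$C_i\le\mathbb E_{\tau\sim Q_{x^j}}\Delta(\tau;y,x^i),\qquad d(x^j,x^{j'})^2\le5(m+1)^2\sum_{i=1}^mC_i .$$

*Proof.* For the first inequality, bound the minimum by $q_{x^j}$ and sum over $t$.

For the second, let $\operatorname{HM}(H)$ be the harmonic mean of the $m+1$ numbers $q_{x^j}(H)$, taken to be zero if one of them is zero. It is at most $(m+1)\min_jq_{x^j}(H)$. For a history with $t$ observations, put

$$Z(H)=\operatorname{HM}(H)\prod_{i=1}^mA_t(x^i).$$

The empty histories have total $Z$-mass one. We bound the mass lost at each action.

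Consider an unfinished history $H$ with $t-1$ observations and $\operatorname{HM}(H)>0$. Let $f_j(o)$ be the density of the next observation under $x^j$. Let $\nu_j$ be proportional to $1/q_{x^j}(H)$, with $\sum_j\nu_j=1$. Then

$$\operatorname{HM}(H,o)=\operatorname{HM}(H)\,\tilde f(o),\qquad \tilde f=\Big(\sum_j\nu_j/f_j\Big)^{-1}.$$

Let $u=\min_jf_j$ and $U=\max_jf_j$. We use the inequality of [21],

$$\sum_j\nu_jf_j-\tilde f\le(\sqrt U-\sqrt u)^2 .$$

It is immediate if $u=0$. Otherwise, average $f_j+uU/f_j\le u+U$ over $j$, and use $\tilde f+uU/\tilde f\ge2\sqrt{uU}$.

The right side is at most $2\sum_{i\ge1}(\sqrt{f_i}-\sqrt{f_0})^2$. With $e=\sum_ih_t(x^i)$, integration gives $\int\tilde f\ge1-4e$. Also $\prod_i(1-h_t(x^i))\ge1-e$. Both quantities are nonnegative, so

$$\int Z(H,o)\,do\ge(1-5e)\,Z(H).$$

For every $i$ we have $Z(H)\le(m+1)\min_jq_{x^j}(H)\,A_{t-1}(x^i)$. The total loss over all actions is therefore at most $5(m+1)\sum_iC_i$. The mass of unfinished histories tends to zero, because $\tilde\pi$ halts almost surely. Hence, over complete histories,

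$$1-\int Z\le5(m+1)\sum_iC_i .$$

Finally, $Z$ is at most the geometric mean $\operatorname{GM}$ of the densities. For $j\ne j'$, apply the AM–GM inequality after replacing both $q_{x^j}$ and $q_{x^{j'}}$ by $\sqrt{q_{x^j}q_{x^{j'}}}$. This gives

$$\big(\sqrt{q_{x^j}}-\sqrt{q_{x^{j'}}}\big)^2\le\sum_l q_{x^l}-(m+1)\operatorname{GM}.$$

Integrating yields $d(x^j,x^{j'})^2\le(m+1)(1-\int Z)$. ∎

### C. Proving the Bounds

For the distribution of scripts being replayed, define

$$S_x(y,z)=\mathbb E_\sigma\,\Delta(x\sigma;y,z).$$

For demonstrations, Lemma 1(ii) gives

$$\mathbb E_{\tau\sim Q_x}\Delta(\tau;y,z)\le\kappa\,S_x(y,z). \tag{2}$$

Let $y$ be the true hypothesis, and scale the weights so that $w(y)=1$. During an open-loop script the observations are independent. Given the past and the anchor $x$, the updated weight of $z$ therefore satisfies

$$\mathbb E\,w'(z)=w(z)\big(1-S_x(y,z)\big). \tag{3}$$

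Let $M=\sum_zw(z)$ and $\mu=w/M$. At the start of attempt $r$, put

$$\beta_r=\mathbb E_{x,z\sim\mu}\,S_x(y,z),$$

with $x$ and $z$ independent. With a sampled anchor, (3) gives $\mathbb E M'=M(1-\beta_r)$.

**Proof of Theorem 1.** By Jensen's inequality, $\ln M$ falls by at least $\beta_r$ in conditional expectation. It starts at $\ln n$ and is never negative. So, for every stopping time $N$,

$$\mathbb E\sum_{r\le N}\beta_r\le\ln n. \tag{4}$$

Condition on the past, and take $\tilde\pi$ for a translate given by coverage. Apply Lemma 2 to $(y,x,z)$. Bound the term for $z$ using $Q_x$, and the term for $x$ using $Q_z$. By (2),

$$d(x,y)^2\le45\kappa\big[S_x(y,z)+S_z(y,x)\big].$$

Averaging over $x,z\sim\mu$ gives $\mathbb E_x\,d(x,y)^2\le90\kappa\beta_r$.

Let $E_y$ be the set of histories whose script fails on $y$. Lemma 1(i) gives $Q_y(E_y)\le\kappa L$. The triangle inequality in $L^2$ gives $\sqrt{Q_x(E_y)}\le\sqrt{Q_y(E_y)}+d(x,y)$. Therefore

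$$\mathbb E_{x\sim\mu}Q_x(E_y)\le\big(\sqrt{\kappa L}+\sqrt{90\kappa\beta_r}\big)^2\le2\kappa L+180\kappa\beta_r. \tag{5}$$

(a) If $\kappa=1$, Lemma 1(ii) compares two probability measures and is an equality. The left side of (5) is then the conditional probability that attempt $r$ fails. Sum the first inequality in (5) over $r\le R$, take expectations, and apply Cauchy–Schwarz and (4). The cost claim follows from $c(x\sigma)=c(\sigma)$.

(b) Now condition on the observed past, with $y$ distributed according to the posterior. Let $\bar\beta_r$ be the conditional mean of $\beta_r$. For a script $\tau$, let $\zeta(\tau)$ be the current posterior probability that $\tau$ fails.

After $\tau$ is executed, the updated failure probability has mean $\zeta(\tau)$. By Markov's inequality, the rule stops with probability at least $1-\zeta(\tau)/\theta$. The stopping probability is a nonnegative function of $\tau$, so Lemma 1(ii) applies to it. Together with (5), this shows that attempt $r$ stops the rule with probability at least

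$$\frac1\kappa\left(1-\frac{2\kappa L+180\kappa\bar\beta_r}{\theta}\right)\ge\frac1{2\kappa}-\frac{180\bar\beta_r}{\theta}.$$

Let $N$ be the number of attempts. Multiply by the indicator of $N\ge r$, take expectations, and sum over $r\le R$. By (4),

$$1\ge\frac{\mathbb E\min(N,R)}{2\kappa}-\frac{180\ln n}{\theta}.$$

Let $R\to\infty$. Since $\sigma_r$ is independent of the event $N\ge r$, the expected cost is $k\,\mathbb EN$. The error bound is the stopping condition itself. ∎

**Proof of Theorem 2.** Call $z$ *far* if $\rho(y,z)>2\varepsilon$. For far $z$, the event $\rho(\psi,y)\le\varepsilon$ has probability at least $0.9$ under $Q_y$ and at most $0.1$ under $Q_z$. Applying the $L^2$ triangle inequality on this event and on its complement gives

$$d(y,z)^2\ge2\big(\sqrt{0.9}-\sqrt{0.1}\big)^2=0.8. \tag{6}$$

Apply Lemma 2 to $(y,z,z',x)$. Bound the terms for $z$ and $z'$ using $Q_x$, and the term for $x$ using $Q_{z'}$. For all $x,z'\in\Phi$ and all far $z$, we obtain

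$$S_x(y,z)+S_x(y,z')+S_{z'}(y,x)\ge\gamma, \tag{7}$$

with $\gamma=1/(100\kappa)$.

We next show that any script distribution satisfying (7) gives error at most $ne^{-\gamma R/3}$ after $R$ attempts. Let $F$ be the total weight of far hypotheses. If $F=0$, it stays zero. Otherwise let $\alpha$ be the mean of $S_x(y,z)$, where $x\sim\mu$ and $z$ is drawn from $\mu$ conditioned on being far. By (3), $\mathbb EF'=F(1-\alpha)$.

Averaging (7), with $z'\sim\mu$, gives $\alpha+2\beta_r\ge\gamma$. Hölder's inequality now gives

$$\mathbb E\big[F'^{1/3}M'^{2/3}\big]\le F^{1/3}M^{2/3}(1-\alpha)^{1/3}(1-\beta_r)^{2/3}\le e^{-\gamma/3}F^{1/3}M^{2/3}.$$

This potential starts at no more than $n$. If a heaviest hypothesis is far, then $F\ge1$ and $M\ge1$, so the potential is at least one. Markov's inequality gives the claimed error bound, and hence part (a).

For a Poisson script, the Poisson generating function gives

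$$S_x(y,z)=1-\exp\Big(-\sum_a\lambda(a)h(xa;y,z)\Big).$$

Since $1-e^{-s}$ is subadditive, (1) implies (7) with $\gamma=1-1/e>1/2$. This proves part (b).

Finally, let $\lambda^*(a)$ be the expected number of occurrences of $a$ in a demonstration. We have $\Delta(x\sigma;y,z)\le\sum_th(xa_t;y,z)$. Thus (7) for demonstrations shows that $100\kappa\lambda^*$ is feasible, and its cost is $100\kappa k$. ∎

**Proof of Theorem 3, first claim.** Let $\Lambda=\ln(n/\delta)\ge1$. Let $J$ be the number of attempts and $x_1,\dots,x_J$ their anchors. Let $x_{J+1}$ be any final hypothesis of maximum likelihood. Write $w_j$ for the weights after $j$ attempts.

By (3), for every $z$ the process

$$w_j(z)\exp\Big(\sum_{i\le j}S_{x_i}(y,z)\Big)$$

is a nonnegative supermartingale starting at one. By the maximal inequality and a union bound, with probability at least $1-\delta$ all $n$ processes stay below $n/\delta$. A most likely hypothesis has weight at least one. On this event, therefore,

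$$\sum_{i<j}S_{x_i}(y,x_j)\le\Lambda\qquad(1\le j\le J+1). \tag{8}$$

The rest of the argument is deterministic: we show that (8) cannot hold if $x_{J+1}$ is far.

Treat each batch of $\tilde\pi$ as one action. This leaves $\Delta$ unchanged, since the affinities $1-h_t$ multiply. Along a run with law $Q_y$, let $H$ be the history before batch $t$, and set

$$e_t(x)=\min\Big\{1,\frac{q_x(H)}{q_y(H)}\Big\}\,A_{t-1}(x)\,h_t(x).$$

Set $e_t(x)=0$ after the run halts. Define

$$\bar e(x)=\mathbb E_{Q_y}\sum_{t\le B}e_t(x),\qquad K(x,z)=\mathbb E_{Q_y}\sum_{t\le B}e_t(x)e_t(z).$$

Use $e_t(x)\le q_x/q_y$ and $e_t(z)\le A_{t-1}(z)h_t(z)$, and change measure. This gives

$$K(x,z)\le\mathbb E_{Q_x}\Delta(\tau;y,z)\le\min\{1,\kappa S_x(y,z)\}.$$

The kernel $K$ is symmetric. Cauchy–Schwarz and (8) therefore give

$$\Big(\sum_{i\le J}\bar e(x_i)\Big)^2\le B\sum_{i,j\le J}K(x_i,x_j)\le B(J+2J\kappa\Lambda)\le3BJ\kappa\Lambda. \tag{9}$$

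Suppose that $z=x_{J+1}$ is far. In Lemma 2 for $(y,x_i,z)$, the term for $x_i$ is at most $\bar e(x_i)$, and the term for $z$ is at most $\kappa S_{x_i}(y,z)$. By (6),

$$\bar e(x_i)+\kappa S_{x_i}(y,z)\ge\frac{0.8}{45}>\frac1{60}.$$

Summing over $i\le J$ and using (8) and (9) yields

$$\frac J{60}\le\kappa\Lambda+\sqrt{3BJ\kappa\Lambda}.$$

For $J\ge12000\kappa B\Lambda$, the right side is at most $J/12000+J/\sqrt{4000}$, which is less than $J/60$. This is a contradiction. ∎

### D. Proving the Lower Bounds

For a coloring $\chi:\mathbb Z_n\to\{0,1\}^b$ and a binary word $v$, let $U_v$ be the set of elements whose color begins with $v$.

**Lemma 3.** *For all large $n$ and every $b$ with $2^b\le2n^{1/8}$, there is a coloring with the following property. Let $X\subseteq\mathbb Z_n$ have at least $n^{3/4}$ elements, and let $\phi$ and $x$ be independent and uniform in $X$. For every $g\in\mathbb Z_n$ and every word $v$ of length $j\le b$,*

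$$2^{-j-1}\le\mathbb P(\phi-x-g\in U_v)\le2^{1-j}.$$

*Proof.* Color independently and uniformly at random, and let $f_v=\mathbf 1_{U_v}-2^{-j}$. By Hoeffding's inequality, the real or imaginary part of a given Fourier sum $\hat f_v(\omega)$ exceeds $\sqrt{n\ln n}$ in absolute value with probability at most $2/n^2$. There are fewer than $2^{b+2}n$ such quantities. So some coloring has $|\hat f_v(\omega)|\le\sqrt{2n\ln n}$ for all $v$ and $\omega$.

Let $\mu_X$ be the uniform distribution on $X$. Fourier inversion and Parseval's identity give

$$|\mathbb Ef_v(\phi-x-g)|\le\frac1n\sum_\omega|\hat f_v(\omega)|\,|\hat\mu_X(\omega)|^2\le\frac{\sqrt{2n\ln n}}{|X|}.$$

For large $n$, this is at most $2^{-b-1}$. ∎

**Proof of Theorem 4(a).** Take $b=\lceil\log_2\log_2n\rceil$. There is an action $(v,g)$ for every $g\in\mathbb Z_n$ and every word $v$ of length $j\le b$. It reports $\bot$ if $\phi-g\notin U_v$. Otherwise it reports bit $j+1$ of $\chi(\phi-g)$ if $j<b$, and reports $\phi-g$ if $j=b$. Its cost is $(j+1)2^{-j}$ if $j<b$, and $1$ if $j=b$.

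An adaptive policy keeps $g=0$, reads the color one bit at a time, and then reads the pose. It pays at most $1+\sum_{j\ge0}(j+1)2^{-j}=5$.

For a re-centering scheme, the posterior is uniform on the set $X$ of consistent poses. Consider a round that starts with $|X|\ge n^{3/4}$, and fix its script. We claim that the report of each action, averaged over the pose and the anchor, has entropy at most three bits per unit cost.

This is clear for $j=0$. For $j\ge1$, Lemma 3 shows that the report differs from $\bot$ with probability $s\le2^{1-j}$. The binary entropy of $s$ is at most $s\log_2(e/s)$, which is increasing on $(0,1]$. The report therefore has entropy at most

$$2^{1-j}(j+\log_2e)\le3(j+1)2^{-j}\qquad\text{if }j<b,$$

$$2^{1-b}(b-1+\log_2e+\log_2n)\le3\qquad\text{if }j=b\ge3.$$

The expected decrease in $\log_2|X|$ during the round equals the joint entropy of the reports given the anchor. By subadditivity, and since conditioning does not increase entropy, it is at most three times the cost of the script.

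Let $C$ be the expected cost of the scheme. Stop the analysis when $|X|$ first falls below $n^{3/4}$. That event requires a decrease of $\frac14\log_2n$, so its probability is at most $12C/\log_2n$. If the scheme halts before it occurs, the answer is correct with probability at most $n^{-3/4}$. Hence

$$\frac12\le\frac{12C}{\log_2n}+n^{-3/4},$$

and $C\ge(\log_2n)/25$ for large $n$. ∎

**Proof of Theorem 4(b).** Choose $b$ with $n^{1/8}\le2^b\le2n^{1/8}$, and consider only words of length $b$. Lemma 3 with $X=\mathbb Z_n$ gives $n2^{-b-1}\le|U_v|\le n2^{1-b}$. There are two kinds of unit-cost action:

- $\operatorname{read}(g)$ reports $v=\chi(\phi-g)$ and moves the object to a uniform pose in $g+U_v$.
- $\operatorname{open}(v,g)$ *succeeds* if $\phi\in g+U_v$. It then reports $\phi-g$ and leaves the object in place. Otherwise it reports $\bot$ and moves the object to a uniform pose in $\mathbb Z_n$.

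An adaptive policy executes $\operatorname{read}(0)$, observes $v$, and executes $\operatorname{open}(v,0)$.

Until an open action succeeds, the posterior is uniform on $\mathbb Z_n$ or on a translate of some $U_v$. Its support has at least $n^{3/4}$ elements, so Lemma 3 applies at the start of each round. In particular, if the first action of a round is an open action, it succeeds with probability at most $2^{1-b}$.

After the first action, consider the law of the relative pose $\phi-x$, restricted to the event that no open action has succeeded. Each point has mass at most $4/n$. Indeed, a read action spreads mass at most $2^{1-b}$ over at least $n2^{-b-1}$ points, and a failed open action leaves mass at most $1/n$ at each point.

Later actions in the round preserve this bound, because a read action averages the masses within each class and a failed open action averages all of them. Each later open action is therefore the first success with probability at most $(4/n)|U_v|\le8\cdot2^{-b}$.

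A scheme of expected cost $C$ thus obtains a success with probability at most $8C2^{-b}$. Without one, its answer is correct with probability at most $2^{b+1}/n$. Being correct with probability $1/2$ requires $C=\Omega(2^b)=\Omega(n^{1/8})$. ∎
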